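# Worst-Case Distortion Security for Arbitrary Control Laws with Logarithmic Key Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control system reports its state causally and without loss, while an eavesdropper who lacks a short shared key tries to estimate it. Agarwal et al. showed that $3n$ key bits keep her worst-case error within a factor $0.9998$ of the maximum, for expanding linear plants of dimension $n$ with a diagonal Gaussian initial state and inputs independent of the state. We treat every state process with a known law, finite second moments and a finite horizon $T$, so the feedback may be nonlinear and the noise non-Gaussian. A factor $1-\varepsilon$ is achievable with $2\log_2(T/\varepsilon)+O(1)$ key bits in any dimension, and the term $2\log_2T$ is necessary. The maximum itself is achievable with $O(\log(nT))$ bits, which is the optimal order. These encoders use private randomness and send lists of candidate states. Under the original assumptions, a deterministic encoder attains the maximum with two bits.

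## I. Introduction

An eavesdropper on a cyber-physical system often needs only a good estimate of its state. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada [1] therefore measure security by her mean square error. Their worst-case distortion $D_W$ is the smallest such error over all times and all transmissions. It is at most $D_W^{\max}$, the value it takes when she hears nothing.

Their Theorem IV.4 gives $D_W\ge0.9998\,D_W^{\max}$ with $3n$ key bits. It assumes that the plant is linear with singular values above one, that the initial state is Gaussian with diagonal covariance, and that the inputs and noise are independent of the state. The last assumption excludes feedback, and [1] leaves the general case open.

To see the difficulty, consider a drone that picks one of several targets and aborts if a gust occurs. Each key value explains the transmissions by one candidate flight. A mirrored flight may be impossible under the control law, in which case the eavesdropper discards it. Simulated flights are plausible, but with positive probability they all abort, and then she knows where the drone is. A worst-case guarantee requires candidates that are individually plausible and that stay spread out on every realization, although they are generated in real time.

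We construct such candidates for any control law. Our contributions are the following, where the state process has a known law and finite second moments.

- **Near-perfect distortion.** A key of $2\log_2(T/\varepsilon)+O(1)$ bits gives $D_W\ge(1-\varepsilon)D_W^{\max}$, whatever the dimension (Theorem III.1).
- **Perfect distortion.** A key of $2\log_2n+6\log_2T+O(1)$ bits gives $D_W=D_W^{\max}$ (Theorem III.1).
- **Converses.** Any fixed positive fraction of $D_W^{\max}$ can require $2\log_2T-O(1)$ bits. Perfect distortion can require $\log_2n+2\log_2T-O(1)$ bits. Both bounds hold for systems that meet every assumption of [1] except independence of the inputs (Theorem IV.1).
- **Independent inputs.** In the setting of [1], with any initial covariance, two bits and a deterministic encoder give $D_W=D_W^{\max}$ for every $n$ and $T$ (Theorem IV.3).

We optimize only the key. The general schemes send one candidate state per key value and use the conditional laws of the process, so they are heavier than the scheme of [1]. They also use private randomness, which is unavoidable in this generality (Section II).

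**Related Work.** Distortion as a measure of secrecy was studied for long blocks by Yamamoto [3] and by Schieler and Cuff [4]. Tsai et al. [5] obtained a fraction $1-2^{-k}$ of the maximal *average* distortion with $k$ bits, for one uniform symbol. The journal version [2] of [1] keeps both the three bits per dimension and the independence assumption in its worst-case theorem. State-secrecy codes [6] rely on the eavesdropper missing packets. We know of no published guarantee on $D_W$ for general control laws.

Our proofs adapt several known ideas. Hiding a true path among weighted simulated paths resembles conditional particle filtering [7]. The balancing step combines Maurey's empirical method [8] with dependent rounding [9] guided by a concave potential [10]. The exact correction uses Lewis bases [11] and linear calibration of weights [12]. The two-bit scheme uses Pinelis's two-point decomposition [13].

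## II. System Model

**Notation.** We write $A'$ for the transpose, $|\cdot|$ for the Euclidean or Frobenius norm, and $[m]=\{1,\dots,m\}$. The covariance matrix of $X$ is $R_X$, and $X_1^t=(X_1,\dots,X_t)$. Logarithms are to base 2, and $O(1)$ is an absolute constant.

**System Dynamics.** The state trajectory $X=X_1^T$, with $X_t\in\mathbb R^n$, has a publicly known law with finite second moments. Let $P_t(\cdot\mid x_1^{t-1})$ be its transition kernels. They need not be Markov. An example is the plant
$$X_{t+1}=AX_t+BU_t+w_t \tag{1}$$
under any control law that keeps the second moments finite. As in Theorem IV.4 of [1], the transmitter Alice observes $X_t$.

**Communication and Adversary Models.** Alice and the receiver Bob share a key $K$, uniform on $[M]$. A key of $k$ bits has $M=2^k$. At time $t$, Alice sends a packet $Z_t$ computed from $X_1^t$, $K$ and her private randomness. The trajectory, the key and this randomness are independent. Bob must recover $X_t$ from $(Z_1^t,K)$ almost surely. The eavesdropper Eve knows the scheme and sees all of $Z=Z_1^T$.

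**Distortion Metrics.** Let $\tau_t=\operatorname{tr}R_{X_t}$. Following [1], define
$$D(t,Z)=\operatorname{tr}R_{X_t\mid Z},\qquad D_W=\operatorname*{ess\,inf}_Z\min_{t}D(t,Z),\qquad D_W^{\max}=\min_t\tau_t .$$
The law of total variance gives $D_W\le D_W^{\max}$. We write $Y_t=(X_t-\mathbb EX_t)/\sqrt{\tau_t}$, with $Y_t=0$ if $\tau_t=0$. Then
$$D(t,Z)=\tau_t\left(\mathbb E\big[|Y_t|^2\mid Z\big]-\big|\mathbb E[Y_t\mid Z]\big|^2\right). \tag{2}$$

**Design Goals.** For $0\le\varepsilon<1$, let $k^*(n,T,\varepsilon)$ be the least $k$ such that every process as above has a $k$-bit scheme with $D_W\ge(1-\varepsilon)D_W^{\max}$. We read $1/0$ as $\infty$.

**Remark.** Without private randomness, no key length works for all processes. Take $T=1$, and let $X_1$ be $0$ with probability $1/2$ and otherwise uniform on $[1,1+\delta]$. A deterministic encoder produces at most $M$ packets from $X_1=0$. By decodability, it almost surely avoids these packets when $X_1\neq0$. Hence $D_W\le\delta^2$, while $D_W^{\max}\ge1/4$.

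## III. Optimizing the Worst Case Distortion Under Arbitrary Feedback

**Theorem III.1.** Let $X_1^T$ be any process in $\mathbb R^n$ with finite second moments. Let $0\le\varepsilon<1$, and let $M$ be even. There is a scheme with
$$D(t,Z)\ge(1-\varepsilon)\tau_t\quad\text{for all }t\in[T],\text{ almost surely},$$
provided that one of the following holds:

(a) $M\ge400\,T^2/\varepsilon^2$;

(b) $M\ge10^5\,T^6/\varepsilon$;

(c) $M\ge10^5\,(n+1)^2T^6$.

In case (c) we may take $\varepsilon=0$.

The guarantee compares Eve's error with the prior variance at each time separately. It therefore gives the same fraction of the maximum for $D_W$ and for the average distortion of [1].

### A. Building Step: Lists of Candidates

Each packet is a list $(x_t^1,\dots,x_t^M)$, with the true state in position $K$. We first describe an auxiliary law $\Gamma$ on sequences of lists, which involves neither the key nor the true state. We then turn it into an encoder. For a function $h$ of a trajectory, $h^j$ denotes its value on the $j$-th candidate $x^j$.

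**Lemma III.2.** Let $\pi_t^j>0$ be functions of the first $t$ lists, with $\pi_0^j=1$. Suppose that for all $t$, $j$ and bounded $\varphi$,
$$\mathbb E_\Gamma\big[\pi_t^j\,\varphi(x_t^j)\mid\text{earlier lists}\big]=\pi_{t-1}^j\int\varphi\,dP_t(\cdot\mid x^j_1,\dots,x^j_{t-1}). \tag{3}$$
Then there is a scheme for which the law of $Z$ is equivalent to $\Gamma$, and
$$\mathbb E[h(X)\mid Z]=\frac{\sum_j\pi_T^j\,h^j}{\sum_j\pi_T^j}\qquad\text{for every integrable }h. \tag{4}$$

*Proof.* Let $\Gamma_t$ be the kernel of the $t$-th list given the earlier ones, and put $\Gamma_t^j=(\pi_t^j/\pi_{t-1}^j)\Gamma_t$. By (3), this is a probability kernel whose $j$-th marginal is $P_t(\cdot\mid x_1^j,\dots,x_{t-1}^j)$.

When $K=j$, Alice draws $Z_t$ from $\Gamma_t^j$ conditioned on $x_t^j=X_t$. Bob reads position $K$.

Given $(K,X_1^{t-1},Z_1^{t-1})$, the state $X_t$ has law $P_t(\cdot\mid X_1^{t-1})$. So, given $K=j$ and the earlier packets, $Z_t$ has law $\Gamma_t^j$. Multiplying over $t$, the law of $Z$ given $K=j$ has density $\pi_T^j$ with respect to $\Gamma$. Bayes' rule gives (4). ∎

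### B. Building Step: Balancing the Candidates

For a point $a$ of a Euclidean space and points $y_1,\dots,y_N$ of its unit ball, define
$$\Psi_a(y)=\Big(\Big|\sum_jy_j-a\Big|^2+3\sum_j\big(1-|y_j|^2\big)\Big)^{1/2}.$$
The first term measures the present imbalance. The second is a budget for fluctuations that are still to come. The next lemma controls two such potentials at once, on every realization.

**Lemma III.3** (Proof in Appendix V-A). Let $\nu_1,\dots,\nu_N$ be laws on $\mathbb R^n$. For $s=1,2$, let $g_{s,1},\dots,g_{s,N}$ be Borel maps into the unit ball of a Euclidean space $E_s$, and let $a_s\in E_s$. There is a coupling $(\xi_1,\dots,\xi_N)$ of the $\nu_j$ such that, almost surely,
$$\Psi_{a_s}\big((g_{s,j}(\xi_j))_j\big)\le\Psi_{a_s}\big((\mathbb E\,g_{s,j}(\xi_j))_j\big)+5,\qquad s=1,2.$$
The coupling can be chosen measurably in the data.

The statistics we need are unbounded, so we oversample the trajectories on which they are large. Let $F$ be an integrable vector function of the trajectory, one of whose coordinates is the constant 1. Put
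$$\beta=\mathbb E|F|,\qquad F_t=\mathbb E[F\mid X_1^t],\qquad \rho_t=\frac{\mathbb E[\,|F|\mid X_1^t]}{\beta},\qquad Q_t=\frac{\rho_t}{\rho_{t-1}}\,P_t .$$
Then $\rho_0=1$, $\rho_t>0$ and $|F_t|\le\beta\rho_t$. The $Q_t$ are probability kernels, and they define a law equivalent to that of $X$. Under this law $F_t/\rho_t$ is a martingale.

A *balanced group* consists of $N$ candidates grown one step at a time by Lemma III.3, with
$$\nu_j=Q_t(\cdot\mid x_1^j,\dots,x^j_{t-1}),\qquad g_{1,j}=\frac{F_t^j}{\beta\rho_t^j},\qquad a_1=\frac{N\,\mathbb EF}{\beta}.$$
The second family of maps is free and may depend on the past.

**Lemma III.4.** In a balanced group, almost surely and for every $t\le T$,
$$\Big|\frac1N\sum_j\frac{F_t^j}{\rho_t^j}-\mathbb EF\Big|\le\eta:=\frac{\beta(\sqrt{3N}+5T)}{N}. \tag{5}$$

*Proof.* The first potential starts at no more than $\sqrt{3N}$. By the martingale property, the means $\mathbb E\,g_{1,j}(\xi_j)$ at step $t$ are the values reached at step $t-1$. So the potential grows by at most 5 per step. It also bounds $N/\beta$ times the left side of (5). ∎

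### C. Near-Perfect Distortion

*Proof of Theorem III.1(a).* Take $F=\big(1,(Y_t,|Y_t|^2)_{t\le T}\big)$, so that $\beta\le1+2T\le3T$. Let $\Gamma$ be the law of one balanced group with $N=M$ and $g_{2,j}=0$. The weights $\pi_t^j=1/\rho_t^j$ satisfy (3) by the definition of $Q_t$.

Since $M\ge400T^2/\varepsilon^2$,
$$\eta\le\frac{3\sqrt3}{20}\,\varepsilon+\frac{15}{400}\,\varepsilon^2\le\frac\varepsilon3 .$$
Apply (5) at time $T$. For each $t$ with $\tau_t>0$,
$$\Big|\frac1M\sum_j\pi_T^j-1\Big|\le\eta,\qquad \frac1M\sum_j\pi_T^j|Y_t^j|^2\ge1-\eta,\qquad\Big|\frac1M\sum_j\pi_T^jY_t^j\Big|\le\eta .$$
By (2) and (4),
$$\frac{D(t,Z)}{\tau_t}\ge\frac{1-\eta}{1+\eta}-\frac{\eta^2}{(1-\eta)^2}\ge1-3\eta\ge1-\varepsilon,$$
where the middle step uses $\eta\le1/3$. ∎

### D. Perfect Distortion

To remove the remaining error, we split the list into two balanced groups. At every step, each group adjusts its weights to cancel the error just made by the other. That error has mean zero and is conditionally independent of the adjusting group. The adjustment therefore preserves (3).

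**Theorem III.5** (Proof in Appendix V-B). Let $f$ be an integrable function of the trajectory with values in $\mathbb R^d$. For every even $M\ge10^5d^2T^4$ there is a scheme with
$$\mathbb E[f(X)\mid Z]=\mathbb Ef(X)\quad\text{almost surely}.$$
If $|Y_t|^2$ is a coordinate of $f$, the same scheme also satisfies $\big|\mathbb E[Y_t\mid Z]\big|^2\le10^5d^2T^4/M$ almost surely.

*Proof of Theorem III.1(b) and (c).* For (b), take $f=(|Y_t|^2)_{t\le T}$, so that $d=T$. For (c), take $f=(Y_t,|Y_t|^2)_{t\le T}$, so that $d=(n+1)T$. In both cases apply (2). ∎

**Remark.** We can also let $f$ consist of all first and second moments of each $X_t$. Then $4\log n+6\log T+O(1)$ bits make Eve's conditional mean and her whole conditional covariance matrix equal to the prior ones, at every time.

## IV. The Role of the Independence Assumption

### A. Inputs That Depend on the State

The key in Theorem III.1 grows with the horizon, while the key in [1] does not. This growth is forced once independence is dropped.

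**Theorem IV.1** (Proof in Appendix V-C). Let $T\ge3$ and $q=\lfloor(T-1)/2\rfloor$. Consider (1) with any matrix $A$, with $B=I$, and with i.i.d. noise $w_t\sim\mathcal N(0,I)$ independent of $X_1$.

(a) For every $\varepsilon<1$, there are an isotropic Gaussian initial state and a feedback law with memory for which $D_W\ge(1-\varepsilon)D_W^{\max}$ requires $M\ge q(q+1)$.

(b) There are an isotropic Gaussian initial state and a feedback law with memory for which $D_W=D_W^{\max}$ requires $M\ge nq(q+1)$.

**Corollary IV.2.** For $T\ge3$, $n\ge1$ and $0\le\varepsilon<1$,
$$k^*(n,T,\varepsilon)=\Theta\big(\log(T\min\{n,1/\varepsilon\})\big),$$
with absolute implied constants. More precisely:

- For $\varepsilon>0$, $\;2\log T-3\le k^*\le2\log T+2\log(1/\varepsilon)+10$.
- For $n\ge1/\varepsilon$, $\;k^*=\log(1/\varepsilon)+O(\log T)$.
- For $\varepsilon=0$, $\;\log n+2\log T-3\le k^*\le2\log n+6\log T+O(1)$.

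*Proof.* The upper bounds follow from Theorem III.1. The lower bounds involving $T$ follow from Theorem IV.1, because $q(q+1)\ge\max\{2,T^2/8\}$.

It remains to show that $M\ge\frac12\min\{n,1/\varepsilon\}$ is necessary. Let $X_1=\dots=X_T$ be uniform on the $n+1$ vertices of a regular simplex with edge length $\sqrt2$. A law on these vertices with probabilities $p_i$ has total variance $1-\sum_ip_i^2$. Eve's posterior is supported on at most $M$ vertices, so we need
$$1-\frac1M\ge(1-\varepsilon)\Big(1-\frac1{n+1}\Big).$$
This implies $1/M\le\varepsilon+1/(n+1)$, which proves the claim. ∎

For each fixed $\varepsilon>0$, the optimal key length is thus $2\log T$ up to an additive constant, uniformly in $n$. For $\varepsilon=0$ we have determined its order, but not the coefficients of $\log n$ and $\log T$.

### B. Independent Inputs

**Theorem IV.3** (Proof in Appendix V-D). In (1), let all singular values of $A$ be at least 1, and let $X_1\sim\mathcal N(\mu,\Sigma)$ with any $\Sigma$. Suppose the sequence $(U_t,w_t)_t$ has finite second moments and is independent of $X_1$. Then a deterministic encoder with two key bits achieves
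$$D_W=D_W^{\max}=\operatorname{tr}\Sigma .$$

The independence assumed here is the one used in the proof of Theorem IV.4 of [1]. In that setting, $3n$ bits are replaced by 2 and the factor $0.9998$ by 1.

## V. Appendices

### A. Proof of Lemma III.3

Partition the product of the two unit balls into finitely many Borel cells of diameter at most $\delta=1/(200N)$. For each $j$, let $p_j$ be the probability vector of the cell that contains $(g_{1,j},g_{2,j})$ under $\nu_j$. For each cell $\ell$ of positive probability, let $c_{s,j,\ell}$ be the conditional mean of $g_{s,j}$ given that cell.

We will change the $p_j$ at random while keeping the $c_{s,j,\ell}$ fixed. Put
$$y_{s,j}(p)=\sum_\ell p_{j\ell}\,c_{s,j,\ell}.$$
These points lie in the unit ball, and initially they are the means of the $g_{s,j}$. Call $j$ *undecided* if $p_j$ has at least two positive entries.

**Rounding.** Suppose at least three indices are undecided, and pick three of them. For each, pick two cells of positive mass and consider transferring mass from one to the other. Together these transfers span a three-dimensional space of directions. It contains a nonzero direction along which both $\Psi_{a_1}^2$ and $\Psi_{a_2}^2$ have derivative zero.

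Along this direction, the three points $y_{s,j}$ move with constant velocities $z_1,z_2,z_3$. So $\Psi_{a_s}^2$ is a quadratic with no linear term and with leading coefficient
$$|z_1+z_2+z_3|^2-3\big(|z_1|^2+|z_2|^2+|z_3|^2\big)\le0 .$$
Hence neither potential increases, whichever way we move.

The feasible moves form a bounded segment with the current $p$ in its interior. Jump to one of its endpoints, with the probabilities that keep the mean of $p$ unchanged. At least one positive entry becomes zero, and zero entries stay zero. After a bounded number of jumps, at most two indices are undecided.

**Sampling.** Draw a cell from each final $p_j$, and draw $\xi_j$ from $\nu_j$ conditioned on that cell. Since $p$ is a martingale, $\xi_j$ has law $\nu_j$.

To bound the effect on the potentials, note that $\Psi_a(y)$ is the norm of the vector
$$\Big(\sum_jy_j-a,\ \ \big(\sqrt{3(1-|y_j|^2)}\,\big)_{j\le N}\Big).$$
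Fixing the cells of the two undecided indices moves this vector by at most $\sqrt{4^2+3+3}=\sqrt{22}$. Replacing the cell means by the actual values moves each $y_j$ by at most $\delta$. This moves the vector by at most $\sqrt{N^2\delta^2+6N\delta}<0.2$. The total is less than 5.

Indices and cells can be chosen in a fixed order, and directions by Gaussian elimination. This makes the coupling measurable in the data. ∎

### B. Proof of Theorem III.5

We may assume $\mathbb Ef=0$. Let $f_t=\mathbb E[f\mid X_1^t]$, so that $f_0=0$. Throughout, $u/|u|$ is read as $0$ when $u=0$.

**Normalization.** We use Lewis's theorem [11]: every finite-dimensional subspace of $L^1$ of a probability space has a basis, written as a vector $u$, with $\mathbb E[uu'/|u|]=I$.

Apply it to the span of the coordinates of $f_t$. This gives $u_t=L_tf_t$ for a fixed matrix $L_t$, and $f_t$ is in turn almost surely a fixed linear function of $u_t$. If the span is $\{0\}$, the weights are not adjusted at time $t$.

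Put $H_t=u_tu_t'/|u_t|$. Then $\mathbb EH_t=I$, $|H_t|=|u_t|$ and $\mathbb E|u_t|\le d$. Take
$$F=\big(1,(Y_t,H_t)_{t\le T}\big),\qquad\text{so that}\qquad\beta\le1+T+dT\le3dT .$$
Let $N=M/2$. Then $N\ge(32T\beta)^2$, and the quantity $\eta$ in (5) satisfies
$$\eta\le\frac{2\beta}{\sqrt N}\le\frac1{16T}. \tag{6}$$

**Construction.** Split $[M]$ into halves $I_1$ and $I_2$. Each half will be a balanced group for $F$. The weights will be $\pi_t^j=m_t^j/\rho_t^j$, with $m_0^j=1$. We maintain the two properties
$$\sum_{j\in[M]}\pi_t^jf_t^j=0,\qquad(1-8\eta)^t\le m_t^j\le(1+8\eta)^t. \tag{7}$$
They hold at $t=0$. By (6), the second property implies $\frac12\le m_t^j\le2$ and $|m_t^j-1|\le16T\eta$ for $t\le T$.

Suppose (7) holds at time $t-1$. Write $v^j=u_t^j/\rho_t^j$, which is a function of the new state $x_t^j$. Since $H_t$ depends only on $X_1^t$, it is a block of $F_t$, and so $|v^j|\le\beta$. The mean of $v^j$ under $Q_t$ is
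$$\bar v^j=L_tf_{t-1}^j/\rho_{t-1}^j .$$
Thus (7) gives
$$\sum_{j\in[M]}m_{t-1}^j\bar v^j=0. \tag{8}$$

Extend the two groups independently, given the earlier lists. In each group, use $g_{2,j}=m_{t-1}^jv^j/(2\beta)$ as the second family in Lemma III.3, and let $a_2$ be the sum of their means. For $i=1,2$ define
$$e_i=\frac1N\sum_{j\in I_i}m_{t-1}^j(v^j-\bar v^j),\qquad G_i=\frac1N\sum_{j\in I_i}m_{t-1}^j\frac{v^j(v^j)'}{|v^j|}.$$
Lemma III.3 gives
$$|e_i|\le2\beta(\sqrt{3N}+5)/N\le2\eta .$$
Also $v^j(v^j)'/|v^j|=H_t^j/\rho_t^j$. So (5) and $m_{t-1}^j\ge\frac12$ give
$$G_i\succeq\tfrac12(1-\eta)I\succeq\tfrac14I .$$
For $j\in I_i$, set
$$m_t^j=m_{t-1}^j\Big(1-\frac{(v^j)'}{|v^j|}\,G_i^{-1}e_{3-i}\Big). \tag{9}$$

**The properties (7) persist.** The factor in (9) is within $8\eta$ of 1, which gives the second property. By the definition of $G_i$,
$$\frac1N\sum_{j\in I_i}m_t^jv^j=\frac1N\sum_{j\in I_i}m_{t-1}^j\bar v^j+e_i-e_{3-i}.$$
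Add the two halves and use (8). The result is $\sum_j\pi_t^ju_t^j=0$. Each candidate follows the kernels $Q_t$, so its law is equivalent to that of $X$. Hence $f_t^j$ is almost surely the same linear function of $u_t^j$ for every $j$, and the first property follows.

**The weights satisfy (3).** Fix $j\in I_i$. Condition on the earlier lists and on all new states in $I_i$. Then $v^j$ and $G_i$ are fixed, while $e_{3-i}$ still has mean zero. So the factor in (9) has conditional mean 1. The left side of (3) is therefore
$$m_{t-1}^j\int\frac{\varphi}{\rho_t}\,dQ_t=\frac{m_{t-1}^j}{\rho_{t-1}^j}\int\varphi\,dP_t ,$$
as required. Lemma III.2, with (7) at time $T$, now gives $\mathbb E[f\mid Z]=0$.

**The conditional mean.** Suppose $|Y_t|^2$ was a coordinate of $f$. Then $\mathbb E[|Y_t|^2\mid Z]\le1$, and hence $\mathbb E[|Y_t|\mid Z]\le1$. Let $W=\frac1M\sum_j\pi_T^j$. By (5), $W\ge(1-\eta)/2\ge1/3$.

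Using (5), $|m_T^j-1|\le16T\eta$ and $1/\rho_T^j\le2\pi_T^j$, we get
$$\Big|\frac1M\sum_j\pi_T^jY_t^j\Big|\le\eta+\frac{32T\eta}{M}\sum_j\pi_T^j|Y_t^j|\le\eta+32T\eta W .$$
Divide by $W$ and use (4) and (6):
$$\big|\mathbb E[Y_t\mid Z]\big|\le35T\eta\le\frac{210\,dT^2}{\sqrt N}.$$
The square of the right side is at most $10^5d^2T^4/M$. ∎

### C. Proof of Theorem IV.1

**The system.** Let $r=1$ for part (a) and $r=n$ for part (b). Fix $\Lambda>n/(1-\varepsilon)$, with $\varepsilon=0$ in part (b), and let $X_1\sim\mathcal N(0,(\Lambda/n)I)$. Use quantiles of the first coordinate of $X_1$ to define a *label* $(J,L)$ that is uniform on $[q]\times[r]$.

The controller applies $U_t=-AX_t+V_t$, so that $X_{t+1}=V_t+w_t$. It can recover the past noise from the past states. Say that an *alarm* occurs at step $t\le q$ if the first coordinate of $w_t$ is positive. With $\mathbf e_\ell$ denoting the coordinate vectors, set
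$$V_{q+i}=c'\,\mathbf e_L\,\mathbf 1\{J=i\text{ and no alarm occurred}\}\quad(i\in[q]),$$
and set $V_t=cX_1$ at all other steps. Choose $c,c'>0$ so that $\operatorname{tr}R_{V_t}=\Lambda-n$ for every $t$. Then $\tau_t=\Lambda$ for every $t$.

**Exhausting the keys.** Suppose $M<rq(q+1)$. Given $Z_1$, each key decodes to one label. So some label $(i,\ell)$, chosen as a function of $Z_1$, is decoded by at most $q$ keys.

For $t\le q+1$, call a key *live at time $t$* if it meets three conditions:

- it has positive posterior probability given $Z_1^t$;
- it decodes to the label $(i,\ell)$;
- it decodes to a trajectory with no alarm before step $t$.

Almost surely the live set never grows, since a posterior probability that is zero stays zero.

Let $t\le q$, and suppose the live set at time $t$ is nonempty. The noise $w_t$ is independent of $(K,Z_1^t)$. So, with positive conditional probability given $Z_1^t$, the true key is live and an alarm occurs at step $t$. Bob decodes that alarm correctly, and the live set shrinks. By induction, the live set at time $q+1$ is empty with positive probability.

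The true key almost surely has positive posterior probability. We therefore obtain a fixed label $(i,\ell)$ and an event $E$ of positive probability, determined by $Z_1^{q+1}$, with the following property. Almost surely on $E$, either the true label differs from $(i,\ell)$ or an alarm has occurred. Consequently, the $\ell$-th coordinate of $V_{q+i}$ vanishes on $E$. Also, $w_{q+i}$ is independent of $E$. Put $t=q+i+1\le T$.

**Part (a).** Here $r=1$, so $X_t=w_{q+i}$ on $E$. Thus $\mathbb E[D(t,Z)\mid E]\le n$, and $D_W\le n<(1-\varepsilon)\Lambda$.

**Part (b).** The $\ell$-th coordinate of $X_t$ has conditional mean zero given $E$, but its prior mean is positive. So $\mathbb E[X_t\mid Z]$ is not constant. The law of total variance gives $\mathbb ED(t,Z)<\Lambda$, and hence $D_W<\Lambda$. ∎

### D. Proof of Theorem IV.3

Let $\tau=\operatorname{tr}\Sigma$. The case $\tau=0$ is trivial. For the first packet, subtract $\mu$ and use orthonormal coordinates on the range of $\Sigma$, where $X_1$ has a positive density.

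**The first packet.** Almost surely, $X_1$ is determined by three items: the sign bit $b_1$ of its first coordinate, the squared norm $S=|X_1|^2$, and the ratios of the other coordinates to the first. By symmetry, $b_1$ is uniform and independent of the other two items.

Replace each ratio by the value of its conditional distribution function, given $S$ and the earlier ratios [14]. These functions are continuous and strictly increasing. We obtain a vector $V$, independent of $(S,b_1)$, such that $(b_1,S,V)$ determines $X_1$.

Following [13], let
$$G(s)=\mathbb E\big[(\tau-S)\mathbf 1\{S\le s\}\big].$$
This continuous function increases strictly from $0$ on $(0,\tau)$ and decreases strictly to $0$ on $(\tau,\infty)$. So $G(S)$ and the bit $b_2=\mathbf 1\{S>\tau\}$ determine $S$. With key bits $K_1$ and $K_2$, Alice sends
$$Z_1=\big(G(S),\ V,\ b_1\oplus K_1,\ b_2\oplus K_2\big),$$
and Bob recovers $X_1$.

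The two padded bits are independent of $X_1$, so Eve learns only $(G(S),V)$. Her conditional mean of $X_1$ is zero, because $b_1$ remains uniform given $(S,V)$.

For $0<\gamma<G(\tau)$, the set $\{G>\gamma\}$ is an interval $(s_1,s_2)$ with $G(s_1)=G(s_2)=\gamma$. Hence
$$\mathbb E\big[(\tau-S)\mathbf 1\{G(S)>\gamma\}\big]=G(s_2)-G(s_1)=0 .$$
The same expectation trivially vanishes for all other $\gamma$. It follows that $\mathbb E[S\mid G(S)]=\tau$. Since $V$ is independent of $S$, we conclude that $\operatorname{tr}R_{X_1\mid Z_1}=\tau$ almost surely.

**Later packets.** As in [1], Alice reveals the increments, by sending $Z_{t+1}=X_{t+1}-AX_t$. These packets are independent of $(X_1,K)$, and $X_t-A^{t-1}X_1$ is a function of them. Since $A'A\succeq I$,
$$D(t,Z)=\operatorname{tr}\big(A^{t-1}R_{X_1\mid Z_1}(A^{t-1})'\big)\ge\tau .$$
Thus $\tau\le D_W\le D_W^{\max}\le\tau_1=\tau$. ∎
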